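# Drift Limits of Robust Bundle Alignment for Panoramic Stitching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much error must accumulate when overlapping images are aligned jointly by homographies. The $n=\ell w$ images form an $\ell\times w$ grid with $w\le\ell$. Each has $9N$ pixels, Gaussian noise of level $\sigma$, and a small fraction $\alpha$ of adversarial occlusions, with $\alpha=0$ or $\alpha N\ge\log n$. For the linearized rank-1 and sparse model with given Jacobians and textured overlaps, the minimax error modulo a common homography is of exact order
$$\frac{\ell^3}{w}\,\sigma\Big(\alpha+\frac1{\sqrt{nN}}\Big),$$
and a near-linear-time algorithm attains it. A corresponding lower bound holds for cross-ratios without linearization. We also construct a noiseless, occlusion-free instance on which the alternating minimization of Li, Tofighi and Monga, with initial threshold parameter at least 2, needs $\Omega(\ell^6/w^2)$ iterations to halve the error. If its threshold parameters are fixed and $\ell$ is large, it never does so.

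**Index Terms:** Image alignment, bundle adjustment, minimax lower bound, rank-1 and sparse decomposition, Korn inequality.

## I. Introduction

A large panorama is assembled from local evidence. Each overlap constrains a few neighboring images, and the relative position of distant images is inferred through a long sequence of such constraints. The errors add up, so a panorama can have invisible seams and still have the wrong shape. This effect is called drift. The usual remedy is bundle alignment, which fits all overlaps at once. We ask how much drift remains under the best possible method.

### A. Related Previous Work

Building on RASL [2], Li, Tofighi and Monga [1] model each overlapping region as a rank-1 matrix plus a sparse matrix. Their method, BRAS, solves the linearized problem by alternating minimization. They prove exact recovery at a linear rate from noiseless data, provided that the Jacobians of different images span nearly orthogonal subspaces (their assumption A.6).

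Statistical limits are known for registering two images [3], and for many translated copies of one image [4]. In those settings all images see the same region, so errors do not travel.

Accumulation is an old concern in mosaicking [5] and photogrammetry. The classical "double summation" of errors along a strip of $n$ photographs gives growth of order $n^{3/2}$, while simulations in [6] show bounded error in blocks with dense ground control on the perimeter. The closest theoretical works are those of Barooah and Hespanha [7], on scaling laws for additive relative measurements on graphs, and Knuth and Barooah [8], on chains of rigid motions. We know of no earlier minimax rate for homography mosaics.

### B. Motivation and Contributions

In [1], joint alignment is motivated by error accumulation, and its cost is described as linear in the number of images. The guarantee proved there does not settle either point for a physical panorama. At the correct alignment, and away from occlusions, two images have proportional gradients on their overlap. Their Jacobians then span the *same* subspace, so A.6 fails. We study this case on a rectangular grid of images, under the assumptions of Section II-A.

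1. We prove that the drift of every estimator is at least of order $\sigma(\alpha+(nN)^{-1/2})\,\ell^3/w$. On a single row, noise thus accumulates as $n^{5/2}$ and occlusion bias as $n^3$.
2. We attain this order, without logarithmic loss, in near-linear time. The main tool is a discrete Korn-type representation for projective vector fields.
3. We extend the lower bound to exact homographies, with the error measured by a cross-ratio.
4. We show that a convergence rate independent of the panorama size is impossible for the inner solver of [1] without A.6, when its initial threshold parameter is at least 2. On a single row it can need $\Omega(n^6)$ iterations.

Section II gives the matching bounds, Section III removes the linearization from the lower bound, and Section IV treats alternating minimization. Two technical lemmas are proved in the supplementary document.

## II. Optimal Drift in the Rank-1 and Sparse Model

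**Notation:** $|\cdot|$ is the Euclidean norm, $e_1,e_2$ are the standard basis of $\mathbb R^2$, and $p=(X,Y)$ is a point of the canvas. Positive constants $c,C,\alpha_0$ depend only on the texture parameter $\nu\ge1$ below. The values of $c$ and $C$ may change between occurrences.

### A. Alignment Model and Problem Formulation

Let $\ell\ge4$, $1\le w\le\ell$ and $n=\ell w$. Images are indexed by $z\in\{0,\dots,\ell-1\}\times\{0,\dots,w-1\}$, and image $z$ covers $\Omega_z=z+[-\frac34,\frac34)^2$.

A *tile* is a square of side $\frac12$ centered at a point of $\frac12\mathbb Z^2$. It has $N$ pixels, at the centers of a $\sqrt N\times\sqrt N$ subdivision. Each image consists of nine tiles. For an edge $e=(z,z')$ of the grid, with $z'=z+e_k$, the tile $T_e$ at its midpoint belongs to both images. Different edges have different tiles.

Infinitesimal homographies form an 8-dimensional space $\mathcal P$ of vector fields. About any point $z$, a field $\xi\in\mathcal P$ has the form
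$$\xi(z+h)=a+Ah+(v^Th)\,h,\qquad a,v\in\mathbb R^2,\quad A\in\mathbb R^{2\times2}.$$
We call $(a,A,v)$ its *coordinates at $z$*, and write $|\xi|_z$ for their Euclidean norm. This is comparable to the largest displacement on $\Omega_z$. For $e=(z,z')$ we put $|\xi|_e=|\xi|_z$.

At each pixel $p\in\Omega_z$ we observe
$$D_z(p)=g_z\big[u(p)-\gamma(p)^Tx_z(p)\big]+S_z(p)+\sigma Z_z(p).\tag{1}$$
Here $u$ is an unknown background, $x_z\in\mathcal P$ is the unknown motion, $S_z$ holds the occlusions, and the $Z_z(p)$ are independent standard Gaussians. On each overlapping region, $(g_zu(p))_{p,z}$ is the rank-1 component, and $\xi\mapsto g_z\gamma^T\xi$ is the Jacobian of image $z$.

Thus (1) is the linearized multi-region model of [1], with noise and a common gradient field $\gamma$. As in [1], the Jacobians are inputs and do not constrain $u$. The estimator knows $\gamma$, the gains $g_z$, and $\sigma$. We assume:

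- **B.1** $|\gamma(p)|\le\nu$ and $\frac12\le g_z\le2$.
- **B.2** $\frac1N\sum_{p\in T}(\gamma(p)^T\xi(p))^2\ge\nu^{-2}|\xi|_z^2$ for every $z$, every tile $T\subset\Omega_z$ and every $\xi\in\mathcal P$.
- **B.3** Each $S_z$ has at most $\alpha N$ nonzeros in each tile, where $\alpha N$ is an integer. Otherwise $S$ is arbitrary; it may be random and may depend on the noise.

Assumption B.2 says that each tile has enough texture to determine a homography.

Adding one field $\xi\in\mathcal P$ to every $x_z$, and $\gamma^T\xi$ to $u$, leaves (1) unchanged. We therefore measure errors by the seminorm
$$\operatorname{drift}(x)=\min_{\xi\in\mathcal P}\Big(\frac1n\sum_z|x_z-\xi|_z^2\Big)^{1/2}.$$
For fixed $\gamma$ and $g$, define
$$\mathcal R=\inf_{\hat x}\ \sup_{u,x,S}\ \mathbb E\operatorname{drift}(\hat x-x),\qquad \varepsilon=\sigma\Big(\alpha+\frac1{\sqrt{nN}}\Big),$$
where the infimum is over all estimators, possibly randomized.

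### B. Efficient Estimation Algorithm

Write $\delta_ex=x_{z'}-x_z$ for $e=(z,z')$. We first estimate these differences. The random and systematic errors must be kept separate, because they accumulate at different rates.

**Lemma 1.** *Assume B.1–B.3 and $\alpha\le\alpha_0$. In $O(N)$ expected operations per edge, one can compute estimates $\hat\delta_e=\delta_ex+\eta_e+b_e$ such that the $\eta_e$ are independent and centered, and*
$$\mathbb E|\eta_e|_e^2\le C\sigma^2/N,\qquad \mathbb E|b_e|_e^2\le C\sigma^2\alpha^2.$$

We then merge the differences.

**Lemma 2.** *There are linear maps $G_{z,e}:\mathcal P\to\mathcal P$ such that, for every $x$,*
$$\sum_eG_{z,e}\,\delta_ex=x_z-\bar x,$$
*with $\bar x\in\mathcal P$ independent of $z$. Their norms from $|\cdot|_e$ to $|\cdot|_z$ satisfy, for every $z$,*
$$\sum_e\|G_{z,e}\|\le\frac{C\ell^3}{w},\qquad \Big(\sum_e\|G_{z,e}\|^2\Big)^{1/2}\le\frac{C\ell^3}{w\sqrt n}.\tag{2}$$
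*For any edge data, all $n$ sums can be evaluated in $O(n\log 2w)$ operations.*

**Algorithm 1.** Compute $\hat\delta_e$ for every edge, and return $\hat x_z=\sum_eG_{z,e}\hat\delta_e$.

### C. Optimality Analysis

For the lower bound we need a deformation that is far from every homography globally, but very close to one on each image. We stretch the panorama cubically along its length and rescale its width to match.

**Lemma 3.** *Let $\varphi(X,Y)=\ell^{-3}(X^3,\frac32X^2Y)$. There is a family $y=(y_z)$ in $\mathcal P$ with*
$$|\varphi-y_z|\le 2w/\ell^3\ \text{ on }\Omega_z,\qquad \operatorname{drift}(y)\ge1/100.$$

*Proof.* For $z=(i,j)$, let $P_i(X)=X^3-(X-i)^3$ and
$$y_z(X,Y)=\ell^{-3}\big(P_i(X),\tfrac12P_i'(X)Y\big).$$
The polynomial $P_i$ has degree at most two, and the quadratic part of $y_z$ is $3i\ell^{-3}X\cdot(X,Y)$. Hence $y_z\in\mathcal P$. Moreover,
$$\varphi-y_z=\ell^{-3}\big((X-i)^3,\tfrac32(X-i)^2Y\big).$$
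On $\Omega_z$ we have $|X-i|\le\frac34$ and $|Y|\le w$, which gives the first bound.

The first component of $y_z(z)$ is $i^3/\ell^3$. Along any row, the first component of a fixed $\xi\in\mathcal P$ is a quadratic in $i$. The mean squared distance from $i^3$ to the quadratics on $\{0,\dots,\ell-1\}$ is the mean square of the monic discrete Chebyshev cubic, namely $(\ell^2-1)(\ell^2-4)(\ell^2-9)/2800$. For $\ell\ge4$ this is at least $10^{-4}\ell^6$. ∎

The next lemma combines Le Cam's two-point method [9] with the standard contamination argument (see [10]), adapted to the hard budget B.3.

**Lemma 4.** *Suppose $\alpha=0$ or $\alpha N\ge\log n$. Let two noiseless image collections differ by at most $\varepsilon/110$ in every entry. Then, after noise is added, occlusions obeying B.3 can be chosen so that the two data distributions are within total variation distance $\frac12$.*

*Proof.* Entries differ by at most $\sigma\max\{\alpha,(nN)^{-1/2}\}/55$. If the maximum is the second term, the two arrays of $9nN$ entries are within Euclidean distance $3\sigma/55$, and $S=0$ suffices.

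Otherwise $k=\alpha N\ge\log n$, so $k\ge2$. Couple corresponding noisy entries maximally and independently. Each pair differs with probability at most $\alpha/55\le\alpha e^{-4}$. The probability that some tile of some image has more than $k$ differences is at most
$$9n\binom Nk(\alpha e^{-4})^k\le9ne^{-3k}\le9e^{-4}<\tfrac12.$$
Leave the first collection unoccluded. Replace the second by the first whenever B.3 allows it. ∎

Consequently, if the two underlying parameters are at distance $d$ in a seminorm, every estimator errs by at least $d/2$ with probability at least $\frac14$ under one of them.

**Theorem 1.** *Assume B.1–B.3, $\alpha\le\alpha_0$, and either $\alpha=0$ or $\alpha N\ge\log n$. Then*
$$c\,\varepsilon\,\ell^3/w\ \le\ \mathcal R\ \le\ C\,\varepsilon\,\ell^3/w.$$
*Algorithm 1 attains the upper bound in $O(nN+n\log2w)$ expected arithmetic operations. The upper bound does not need the condition involving $\log n$.*

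*Proof.* Compare $(u,0)$ with $(u+t\gamma^T\varphi,\ ty)$, for any background $u$. The noiseless images differ by $tg_z\gamma^T(\varphi-y_z)$, which is at most $4\nu tw/\ell^3$ in absolute value. Take $t=\varepsilon\ell^3/(440\nu w)$. Lemmas 3 and 4 give $\mathcal R\ge t/800$.

For Algorithm 1,
$$\hat x_z-x_z+\bar x=\sum_eG_{z,e}\eta_e+\sum_eG_{z,e}b_e.$$
By independence and the second bound in (2), the first sum has root mean square at most $C\sigma\ell^3/(w\sqrt{nN})$ in $|\cdot|_z$. By Minkowski's inequality and the first bound, the second has root mean square at most $C\sigma\alpha\ell^3/w$. Averaging the squares over $z$ completes the proof. ∎

*Remark.* The lower bound holds around every background. It also applies to any larger model containing (1), such as one with several homographies per image or separate gains in each region.

### D. Relationship to Pairwise and Affine Alignment

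Pairwise chaining sums the $\hat\delta_e$ along a shortest path from a corner. It uses at most $2\ell$ edges, and $|\xi|_z\le C\ell^2|\xi|_e$ for each. Its risk is therefore at most $C\sigma(\alpha\ell^3+\ell^{5/2}N^{-1/2})$. Under the hypotheses of Theorem 1, *no bundle method improves on the worst-case risk of chaining by more than a factor $Cw^{3/2}$*. On a single row, chaining is optimal up to a constant.

The same argument measures the cost of the perspective parameters.

**Corollary 1.** *Restrict the motions, and the minimum defining drift, to affine fields. Under the hypotheses of Theorem 1, the minimax risk is then of order $\varepsilon\ell^2$.*

*Proof.* In Lemma 3 use $\varphi=(X^2/\ell^2,0)$, and let $y_z$ be its first-order Taylor polynomial at $z$. The local error is at most $\ell^{-2}$. The squared drift is at least $(\ell^2-1)(\ell^2-4)/(180\ell^4)\ge1/256$. Section VII-C shows that Lemma 2 holds for affine families with $\ell^2$ in place of $\ell^3/w$. Now repeat the proof of Theorem 1. ∎

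Allowing perspective thus multiplies the optimal drift by the aspect ratio $\ell/w$, up to constants.

## III. Extension to Exact Homographies

We now let the estimator observe
$$I_z(p)=g_zB(H_z(p))+S_z(p)+\sigma Z_z(p),\qquad p\in\Omega_z,\tag{3}$$
where the scene $B$ and the homographies $H_z$ are unknown.

To remove the choice of canvas, we consider a projective invariant. Put $l=\lfloor(\ell-1)/3\rfloor\ge\ell/6$. In both configurations below, the four centers $H_z(z)$ with $z=(jl,0)$, $0\le j\le3$, lie on the horizontal axis. If their abscissas are $X_j$, their cross-ratio is
$$\chi=\frac{(X_1-X_0)(X_3-X_2)}{(X_2-X_1)(X_3-X_0)}.$$

**Theorem 2.** *Assume $\frac12\le g_z\le2$, B.3, and either $\alpha=0$ or $\alpha N\ge\log n$. Let $B$ be any $\nu$-Lipschitz scene, viewed with identity homographies. There is a second configuration, whose scene is $2\nu$-Lipschitz on a strip containing all its views, with the following property. Under one of the two configurations, with admissible occlusions, any given estimator satisfies*
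$$\Pr\big[\,|\hat\chi-\chi|\ge c\min\{1,\varepsilon\ell^2/w\}\,\big]\ge\tfrac14.$$

*Proof.* We use the classical lift of a map of the line, and its osculating Möbius maps, from the theory of the Schwarzian derivative [11]. For $0\le t\le\frac13$, put
$$f(X)=X+tX^3/\ell^2,\qquad \Phi(X,Y)=\big(f(X),\,Y\sqrt{f'(X)}\big).$$
Everywhere $f'\ge1$ and $|f''|/f'\le1/\ell$. On the strip $|Y|\le2\ell$, the Jacobian matrix of $\Phi^{-1}$ is therefore triangular with entries of modulus at most 1. Hence $B'=B\circ\Phi^{-1}$ is $2\nu$-Lipschitz there.

For $z=(i,j)$, put $h=X-i$ and $\kappa=f''(i)/(2f'(i))\in[0,3t/\ell]$. Define the homography
$$H_z(X,Y)=\Big(f(i)+\frac{f'(i)h}{1-\kappa h},\ \frac{Y\sqrt{f'(i)}}{1-\kappa h}\Big).$$
On $\Omega_z$ we have $|\kappa h|\le\frac3{16}$ and $f'\le2$. So both $H_z$ and $\Phi$ map $\Omega_z$ into the strip.

On $\Omega_z$ we can write $H_z=(\psi(X),Y\sqrt{\psi'(X)})$. The function $\psi$ agrees with $f$ to second order at $i$, and both third derivatives are at most $Ct/\ell^2$. Thus $|\psi-f|$ and $|\psi'-f'|$ are at most $Ct/\ell^2$. As $f'\ge1$, it follows that $|H_z-\Phi|\le Ctw/\ell^2$, and
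$$|B'(H_z(p))-B(p)|=|B'(H_z(p))-B'(\Phi(p))|\le Ctw/\ell^2.$$
Lemma 4 therefore applies with $t=c\min\{1,\varepsilon\ell^2/w\}$.

The first configuration has $\chi=\frac13$. In the second, $X_j=l(j+\tau j^3)$, where $\tau=tl^2/\ell^2\in[t/36,1/27]$. Then
$$3\chi-1=\frac{4\tau(1-11\tau)}{(1+7\tau)(1+9\tau)}\ge\tau,$$
so the two cross-ratios differ by at least $t/108$. ∎

*Remark.* Without occlusions, $\varepsilon\ell^2/w=\sigma N^{-1/2}(\ell/w)^{3/2}$. A constant error in projective shape is thus unavoidable once the aspect ratio exceeds $(N/\sigma^2)^{1/3}$, however many images are taken.

## IV. A Slow Instance for Alternating Minimization

### A. The Iteration

We recall Algorithm 3 of [1]. A region $r$ consists of the $m_r$ pixels covered by the same set of $n_r\ge2$ images, so it is a union of tiles. Let $\mathbf D_r$ be its data matrix, and let $\mathbf J_rx$ have entries $g_z\gamma(p)^Tx_z(p)$. Symbols without the index $r$ denote the collection over all regions, and $\|\cdot\|$ is its Frobenius norm.

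The parameters are $\beta_0,\beta_1>0$ and $q\in(0,1)$. Iteration $k\ge1$ performs four steps:

1. $\mathbf L_r^k$ is a best rank-1 approximation of $\mathbf M_r^k=\mathbf D_r+\mathbf J_rx^{k-1}-\mathbf S_r^{k-1}$.
2. $\zeta_r^k=\theta_ks_r^k$, where $\theta_k=\beta_1q^k$ and $s_r^k=\|\mathbf L_r^k\|_2/\sqrt{m_rn_r}$.
3. $\mathbf S_r^k$ is the soft thresholding of $\mathbf D_r+\mathbf J_rx^{k-1}-\mathbf L_r^k$ at level $\zeta_r^k$.
4. $x^k$ minimizes $\sum_r\|\mathbf D_r+\mathbf J_rx-\mathbf L_r^k-\mathbf S_r^k\|^2/\zeta_r^k$.

Initially $\mathbf L^0=0$ and $\zeta_r^0=\beta_0\|\mathbf D_r\|_2/\sqrt{m_rn_r}$. The matrix $\mathbf S_r^0$ is the soft thresholding of $\mathbf D_r$ at this level, and $x^0$ is given by Step 4.

### B. Convergence Analysis

**Theorem 3.** *There are absolute constants $\nu,N_0,c,C$ with the following property. For every grid and every square $N\ge N_0$, some instance of (1) satisfies B.1–B.2 and has $\sigma=0$, $S=0$ and true motion $x^\ast$ of nonzero drift. On this instance, for all $\beta_0\ge2$, $\beta_1>0$ and $q\in(0,1)$, the inequality*
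$$\operatorname{drift}(x^k-x^\ast)\ge\tfrac12\operatorname{drift}(x^\ast)\tag{4}$$
*holds*

*(a) for $1\le k\le c\,\ell^6/w^2$;*

*(b) for every $k\ge1$, if $1-q\ge Cw^2\ell^{-6}\log((1+\beta_1)\ell)$.*

Algorithm 1 has zero drift error on this instance, so the failure is not caused by ambiguity in the data. The proof adapts the energy argument for slow motion of Bronsard and Kohn [12]: a descent method that starts with little energy cannot move quickly.

*Proof.* Put $\lambda=w^2/\ell^6$ and $K=\lfloor c/\lambda\rfloor$, with $c$ small and fixed below. We may assume $K\ge1$, since otherwise both claims are vacuous for large $C$.

*The instance.* Take $g_z=1$ and
$$B=(2+\cos4\pi X\cos4\pi Y)^{1/2},\qquad\gamma=\nabla B.$$
For $\xi=(\xi_1,\xi_2)\in\mathcal P$,
$$B\gamma^T\xi=-2\pi\,(\xi_1\sin4\pi X\cos4\pi Y+\xi_2\cos4\pi X\sin4\pi Y).\tag{5}$$
If (5) vanishes on a whole tile, it vanishes on the plane by analyticity. Then the polynomial $\xi_1$ vanishes on every line where $\cos4\pi X=0$, so $\xi_1=0$. Likewise $\xi_2=0$. Periodicity and convergence of Riemann sums now give B.1–B.2 with an absolute $\nu$, for all $N\ge N_0$.

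The component $\xi_1$ is affine in $Y$, and $\xi_2$ is affine in $X$. On the pixels of a tile, each cosine has mean zero and is even about the center. Hence (5) sums to zero on every tile, and $B^2$ has mean 2 there.

Let $t=n^{-1/2}$, $x^\ast=ty$ and $u=B+t\gamma^T\varphi$, with $y,\varphi$ from Lemma 3. Then $\mathbf D=\mathbf B+\mathbf E$, where every column of $\mathbf B_r$ is the restriction of $B$, and
$$\max|\mathbf E|\le2\nu t\sqrt\lambda,\qquad\|\mathbf E\|\le6\nu\sqrt{N\lambda}.$$

Since $\lambda\le c$ is small and $\beta_0\ge2$, the initial thresholds exceed all entries of $\mathbf D$ in modulus and agree within a factor 2. So $\mathbf S^0=0$. By the orthogonality just shown, $-\mathbf Jx^0$ is a weighted projection of $\mathbf E$ alone. Thus $\|\mathbf Jx^0\|\le2\|\mathbf E\|$.

*Reduction to path length.* Define
$$d_k=\|\mathbf J(x^k-x^{k-1})\|+\|\mathbf S^k-\mathbf S^{k-1}\|,\qquad \Lambda_k=3\|\mathbf E\|+\sum_{j=1}^kd_j,\qquad b=\frac{\sqrt N}{200\nu}.$$
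Then $\|\mathbf Jx^k\|\le\Lambda_k$, $\|\mathbf M^{k+1}-\mathbf B\|\le\Lambda_k$ and $\|\mathbf M^{k+1}-\mathbf M^k\|\le d_k$.

Suppose $\Lambda_k\le b$. Every image has an overlapping tile, so B.2 gives
$$\operatorname{drift}(x^k)\le\nu b/\sqrt{nN}=t/200,$$
which implies (4). Also $\|\mathbf L_r^j\|_2=\|\mathbf M_r^j\|_2$ and $m_rn_r\ge N$. So for $j\le k+1$ we have $|s_r^j-\sqrt2|\le1/200$, and in particular $s_r^j\in[1,2]$. It remains to bound $\Lambda_k$.

*Part (a).* We show by induction that $\Lambda_k\le b/2$ for $k\le K$. This holds for $k=0$ when $c$ is small. Assume it for $k-1$, and consider
$$F_j(\mathbf L,\mathbf S,x)=\sum_r\Big(\frac{\|\mathbf D_r+\mathbf J_rx-\mathbf L_r-\mathbf S_r\|^2}{2s_r^j}+\theta_j\|\mathbf S_r\|_1\Big),$$
where $\|\cdot\|_1$ is the entrywise norm. Put $U_j=F_j(\mathbf L^j,\mathbf S^{j-1},x^{j-1})$ and $V_j=F_j(\mathbf L^j,\mathbf S^j,x^j)$.

Steps 3 and 4 minimize $F_j$ exactly. For $j\le k$, this function is $\frac12$-strongly convex in $\mathbf S$, and separately in $\mathbf Jx$. Hence
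$$0\le V_j\le U_j-d_j^2/8.$$
Step 1 is optimal whatever the weights are. Moreover $\theta_{j+1}\le\theta_j$, and $s_r^j/s_r^{j+1}\le1+d_j/\sqrt N$ for $j<k$. Hence
$$U_{j+1}\le(1+d_j/\sqrt N)\,V_j\qquad(j<k).$$
The product of these factors is at most $\exp(\Lambda_{k-1}/\sqrt N)\le2$. Dividing by the partial products and telescoping gives
$$\sum_{j\le k}d_j^2\le16U_1\le72\|\mathbf E\|^2.$$
The last step uses the rank-1 competitor $\mathbf B_r$ in Step 1. By Cauchy–Schwarz,
$$\Lambda_k\le12\sqrt k\,\|\mathbf E\|\le72\nu\sqrt{Nk\lambda}\le b/2$$
for sufficiently small $c$.

*Part (b).* Let $k>K$, and assume $\Lambda_{k-1}\le b$. For $j\le k$, the residual $\mathbf R^j=\mathbf D+\mathbf Jx^{j-1}-\mathbf L^j-\mathbf S^j$ has entries of modulus at most $2\theta_j$. So $\|\mathbf R^j\|\le6\theta_j\sqrt{nN}$.

Step 4 is a projection with weights that agree within a factor 2. Both its increment and its remaining residual therefore have norm at most $\sqrt2\|\mathbf R^j\|$. It follows that
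$$\|\mathbf M^k-\mathbf L^k\|\le\|\mathbf M^k-\mathbf L^{k-1}\|\le\sqrt2\|\mathbf R^{k-1}\|.$$
Since $\mathbf S^k-\mathbf S^{k-1}=\mathbf M^k-\mathbf L^k-\mathbf R^k$, we obtain $d_k\le24\theta_{k-1}\sqrt{nN}$. The same bound holds at each earlier index beyond $K$, so
$$\Lambda_k\le\frac b2+24\beta_1\sqrt{nN}\,\frac{q^K}{1-q}.$$
Under the hypothesis of (b), $q^K\le((1+\beta_1)\ell)^{-Cc/2}$ and $(1-q)^{-1}\le\ell^6$. Also $\sqrt n\le\ell$. For large $C$ the last term is at most $b/2$, which closes the induction. ∎

### C. Limitations and Future Works

Theorem 3 does not contradict [1], because our instance violates A.6. It concerns one call of the inner solver with $\beta_0\ge2$. This makes the initial sparse estimate zero, as the theorems of [1] also arrange on occlusion-free data. The experiments in [1] use $\beta_0=1$, repeated linearization and an image pyramid, which we do not analyze.

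The upper bound of Theorem 1 is proved only for the linearized model with given Jacobians. A matching estimator for (3), and rates for non-rectangular layouts, remain open. We have not optimized constants. Calibration, ground control or shape priors supply information outside our models and may reduce the drift.

## V. Conclusion

A homography mosaic can be deformed by a constant amount while each image departs from a homography by only $O(w/\ell^3)$. In the linearized grid model, this one deformation determines the minimax drift under both noise and occlusion. It also forces the alternating minimization of Section IV to spend $\Omega(\ell^6/w^2)$ iterations. The drift is intrinsic to the data, but the computational cost is avoidable: robust pairwise estimates followed by multiscale merging attain the optimal order in near-linear time.

# Supplementary Document

## VI. Proof of the Pairwise Estimate

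We prove Lemma 1. Fix $e=(z,z')$. For $p\in T_e$, the difference $D_z(p)/g_z-D_{z'}(p)/g_{z'}$ equals $\gamma(p)^T\delta_ex(p)$ plus centered Gaussian noise of variance at most $8\sigma^2$, except at $k=2\alpha N$ or fewer pixels. This is a regression on the eight coordinates of $\delta_ex$ at $z$.

*Grouping.* By B.1 the design rows are bounded. By B.2 their mean squared component along any unit vector is at least $\nu^{-2}$. So there is $c_0=c_0(\nu)>0$ such that at least $c_0N$ rows lie at distance at least $c_0$ from any given proper subspace.

Let $M=2m-1$ be the largest odd integer at most $\max\{1,c_0N/16\}$. Then $m\ge cN$. Form $M$ disjoint groups of eight rows, choosing each row at distance at least $c_0$ from the span of its predecessors in the group. At least $c_0N/2$ unused candidates always remain, so rejection sampling takes $O(N)$ expected operations.

Each group's matrix has bounded entries and determinant at least $c_0^8$ in modulus. Its inverse is therefore bounded. We condition on the grouping from now on.

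*Estimation.* Solve the $M$ linear systems. In each coordinate, the errors without occlusions are independent centered Gaussians, with known variances at most $\sigma_1^2=C\sigma^2$. Add independent Gaussians to make each variance exactly $\sigma_1^2$. Let $\hat\delta_e$ be the coordinatewise median, which takes linear time.

Fix a coordinate, and let $Y_{(1)}\le\dots\le Y_{(M)}$ be the ordered errors without occlusions. Choose $\alpha_0$ so that $k\le m/2$. At most $k$ groups are altered, so the actual error lies in $[Y_{(m-k)},Y_{(m+k)}]$.

Take $Y_{(m)}$ as this coordinate of $\eta_e$, and the remainder as that of $b_e$. The $\eta_e$ are centered by symmetry. They are independent because the tiles $T_e$ are disjoint.

*Moments.* Write $Y_{(j)}/\sigma_1$ as the normal quantile of a uniform order statistic $U_{(j)}$. Mills' ratio is bounded on $[0,\infty)$, so the normal quantile of $U$ is a Lipschitz function of $\log(U/(1-U))$, and both vanish at $U=\frac12$.

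The logit of $U_{(m)}$ is distributed as the difference of the logarithms of two independent Gamma$(m)$ variables. Its variance is $2\sum_{j\ge m}j^{-2}\le4/m$. Hence $\mathbb EY_{(m)}^2\le C\sigma^2/N$.

Similarly,
$$Y_{(m+k)}-Y_{(m-k)}\le C\sigma\sum_{j=m-k}^{m+k-1}\Big(\log\frac{U_{(j+1)}}{U_{(j)}}+\log\frac{1-U_{(j)}}{1-U_{(j+1)}}\Big).$$
By Rényi's representation [13], the two logarithms are exponential variables with means $1/j$ and $1/(M-j)$. Both means are at most $2/m$. Minkowski's inequality bounds the root mean square of the right side by $C\sigma k/m\le C\sigma\alpha$. ∎

## VII. Analysis of Multiscale Merging

We prove Lemma 2. We cover a thin domain by squares and compare neighboring fits, as is done for rigid motions in thin plates [14]. The step specific to homographies is (7) below, which lets us sum by parts once more for the perspective coordinates.

### A. Compatibility Relations

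Let $(a(z),A(z),v(z))$ be the coordinates of $x_z$ at $z$, and write $\Delta_kf(z)=f(z+e_k)-f(z)$. For $e=(z,z+e_k)$, let $(r_k^a(z),r_k^A(z),r_k^v(z))$ be the coordinates of $\delta_ex$ at $z+e_k$. Their norm is at most $C|\delta_ex|_e$. Expanding $x_z$ about $z+e_k$ gives
$$\Delta_ka=Ae_k+v_ke_k+r_k^a,\qquad \Delta_kA=v_kI+e_kv^T+r_k^A,\qquad \Delta_kv=r_k^v.\tag{6}$$
On every unit square of the grid, $\Delta_2\Delta_1A=\Delta_1\Delta_2A$. Therefore
$$\begin{pmatrix}2\Delta_2v_1-\Delta_1v_2&\Delta_2v_2\\-\Delta_1v_1&\Delta_2v_1-2\Delta_1v_2\end{pmatrix}=\Delta_1r_2^A-\Delta_2r_1^A.\tag{7}$$
The left side determines all four differences $\Delta_kv_j$. Each is thus a fixed linear combination of the entries on the right.

### B. Comparing Two Blocks

A *block* $Q$ is an $s\times s$ subgrid. Give it the product probability weight $\pi_Q$ whose one-dimensional factors are
$$\frac{6j(s+1-j)}{s(s+1)(s+2)},\qquad j=1,\dots,s.$$
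Extended by zero, these factors have successive differences at most $6/s^2$.

Define $x_Q\in\mathcal P$ by requiring that the coordinates of $x_z-x_Q$ at $z$ have $\pi_Q$-average zero. These equations determine the $v$, $A$ and $a$ coordinates of $x_Q$ in turn. So $x_Q$ is unique and linear in $x$, and $x_{\{z\}}=x_z$.

For a rectangular subgrid $R$, we say that a linear function of $x$ is $O_R(M)$ if it is a sum, over the edges $e$ in $R$, of linear functions of $\delta_ex$, each of norm at most $CM$.

**Lemma 5.** *Let $Q,Q'$ be blocks with sides in $[s/2,s]$, contained in a rectangle $R$ with sides at most $2s$. At any fixed point of $R$, the coordinates $(a,A,v)$ of $x_{Q'}-x_Q$ are respectively $O_R(1)$, $O_R(s^{-1})$ and $O_R(s^{-2})$.*

*Proof.* Subtract $x_Q$ from every $x_z$. This preserves all $\delta_ex$ and makes the $\pi_Q$-averages of $a,A,v$ zero.

Call a weight $\omega=\omega_1\otimes\omega_2$ *smooth* if each factor is supported on the corresponding side of $R$ and has successive differences at most $Cs^{-2}$ on all of $\mathbb Z$. Then $|\omega_j|\le C/s$, $|\omega|\le Cs^{-2}$ and $|\Delta_k\omega|\le Cs^{-3}$. Both $\pi_Q=\pi_1\otimes\pi_2$ and $\pi_{Q'}$ are smooth. Write $\langle\omega,f\rangle=\sum_z\omega(z)f(z)$.

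*Step 1.* Let $\bar\omega_j$ be the sum of $\omega_j$. We have
$$\omega-\bar\omega_1\bar\omega_2\pi_Q=(\omega_1-\bar\omega_1\pi_1)\otimes\omega_2+\bar\omega_1\pi_1\otimes(\omega_2-\bar\omega_2\pi_2).$$
Each factor in parentheses has sum zero and is bounded by $C/s$. Its partial sums, divided by $s$, have differences at most $Cs^{-2}$ and vanish from the last point of that side onward. Summation by parts therefore gives
$$\langle\omega,f\rangle=s\sum_{k=1}^2\langle\omega^{(k)},\Delta_kf\rangle\qquad\text{whenever }\langle\pi_Q,f\rangle=0.\tag{8}$$
Here $\omega^{(k)}$ is smooth and supported on $\{z:z,z+e_k\in R\}$. We nest this operation at most three times, so the constants stay bounded.

*Step 2.* We claim that $\langle\omega^{(k)},\Delta_kv\rangle=O_R(s^{-3})$. Let $R^\circ=\{z\in R:z+e_1+e_2\in R\}$.

Every point of $R\setminus R^\circ$ has a neighbor outside $R$, so $|\omega^{(k)}|\le Cs^{-3}$ there. At these points we use $\Delta_kv=r_k^v$.

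On $R^\circ$ we use (7), and sum by parts to move the differences from $r^A$ onto $\omega^{(k)}\mathbf 1_{R^\circ}$. This truncated weight also has differences at most $Cs^{-3}$, and only edges in $R$ occur. The claim follows.

*Step 3.* Combining (6), (8) and Step 2, we obtain successively, for every smooth $\omega$,
$$\begin{aligned}
\langle\omega,v\rangle&=O_R(s^{-2}),\\
\langle\omega,A\rangle&=s\sum_k\langle\omega^{(k)},\,v_kI+e_kv^T+r_k^A\rangle=O_R(s^{-1}),\\
\langle\omega,a\rangle&=s\sum_k\langle\omega^{(k)},\,Ae_k+v_ke_k+r_k^a\rangle=O_R(1).
\end{aligned}$$
Take $\omega=\pi_{Q'}$, and let $(a_0,A_0,v_0)$ be the coordinates of $x_{Q'}$ at the chosen point. Then $v_0=\langle\omega,v\rangle$. Next, $A_0$ differs from $\langle\omega,A\rangle$ by a linear function of $v_0$ of norm at most $Cs$. Finally, $a_0$ differs from $\langle\omega,a\rangle$ by linear functions of $A_0$ and $v_0$ of norms at most $Cs$ and $Cs^2$. This gives the three bounds. ∎

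Now expand $x_{Q'}-x_Q$ about a point $z$ within distance $d\ge s$ of $R$. Each edge of $R$ contributes to the coordinates at $z$ through a map of norm at most
$$C(1+d/s+d^2/s^2)\le Cd^2/s^2.\tag{9}$$

### C. Proof of Lemma 2

Cover the grid from left to right by $w\times w$ blocks $Q_1,\dots,Q_{\lceil\ell/w\rceil}$. They are disjoint, except that the last is placed flush with the right end. Recursively cover each block of side $s\ge2$ by its four corner blocks of side $\lceil s/2\rceil\le2s/3$.

For each $z$, choose a top block $Q_j\ni z$ and a descending chain from $Q_j$ to $\{z\}$. Put $\bar x=x_{Q_1}$. Telescope $x_z-\bar x$ along $Q_1,\dots,Q_j$ and then down the chain. Representing each difference by Lemma 5 defines the maps $G_{z,e}$.

For a horizontal step, $R$ is the union of two consecutive top blocks. Each edge lies in at most two such rectangles, so by (9) its total coefficient is at most $C\ell^2/w^2$. There are at most $2n$ edges. The contributions to the two quantities in (2) are therefore at most
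$$\frac{Cn\ell^2}{w^2}=\frac{C\ell^3}{w}\qquad\text{and}\qquad\frac{C\sqrt n\,\ell^2}{w^2}=\frac{C\ell^3}{w\sqrt n}.$$

For a descending step, $R$ is the parent block, of side $s$, and it contains $z$. The step involves at most $2s^2$ edges, each with coefficient at most $C$. The sides decrease geometrically, so all descending steps together contribute at most $Cw^2$ and $Cw$ respectively. Since $w\le\ell$, this proves (2).

Each difference is evaluated in $O(s^2)$ operations from the explicit weights above. Below one top block, level $i$ has at most $4^i$ blocks, of side $\lceil w/2^i\rceil$. So each of the $O(\log2w)$ levels costs $O(w^2)$. Accumulating the differences along the tree gives $O(n\log2w)$ operations in total.

Finally, if every $x_z$ is affine, then so is every $x_Q$. We may then discard the $v$ coordinate in Lemma 5, which makes the maps affine-valued and improves (9) to $Cd/s$. The two bounds in (2) become $C\ell^2$ and $C\ell^2/\sqrt n$, as used in Corollary 1. ∎
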